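# A short proof of local and superlinear convergence of the Yamashita–Yabe interior point methods for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamashita and Yabe analyzed primal-dual interior point methods for nonlinear semidefinite programming near a solution satisfying second order sufficiency, strict complementarity and nondegeneracy, with second derivatives Lipschitz at that solution. They obtained superlinear convergence for the AHO direction, and two-step superlinear convergence for the HRVW/KSH/M and NT directions. We give one short, self-contained proof for all three directions, under their conditions on the parameters and the starting point. It rests on a test for positive definiteness that looks only at the new iterate, and on one matrix identity that covers both scaled directions. The proof gives the exact order of convergence, which corrects an exponent in the original two-step statements.

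**Keywords** Nonlinear semidefinite programming · Primal-dual interior point method · Superlinear convergence

**Mathematics Subject Classification** 90C22 · 90C51 · 49M15

## 1 Introduction

This paper concerns the nonlinear semidefinite programming (SDP) problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\quad X(x)\succeq0, \tag{1}
$$

with $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$. Here $\mathbf S^p$ is the space of real symmetric $p\times p$ matrices.

For affine data, (1) is a linear SDP problem. The standard primal-dual directions in that case are AHO [1], HRVW/KSH/M [3,6,7] and NT [9], and local convergence has been studied in [1,5], among others.

For nonlinear data, Yamashita, Yabe and Harada [15] gave a globally convergent interior point method. Yamashita and Yabe [14] then proved local superlinear convergence for the AHO direction (their Theorem 2) and local two-step superlinear convergence for the other two directions (their Theorems 3 and 4). Later analyses concern related algorithms. Yamakawa and Yamashita [13] use one Jacobian for both steps, and Okuno and Fukushima [11] allow semi-infinite constraints. Okuno [10] treats a class of Monteiro–Tsuchiya directions in a unified way, assuming three continuous derivatives and quoting the nonsingularity theorem of [14]. We know of no earlier simplification of the proofs in [14] themselves.

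We prove all three theorems under the assumptions of [14], listed as (A1)–(A4) below, without using any lemma of that paper. Two observations shorten the argument.

- Strict complementarity keeps $X+Z$ positive definite near the solution, where $Z$ is the dual matrix. A small symmetrized residual then forces $X\succ0$ and $Z\succ0$, and bounds the unsymmetrized residual (Lemma 2). This removes the construction of the central path, the tracking of eigenvalues along each step and the Hoffman–Wielandt theorem.
- The linearized complementarity residual $R$ of a scaled step solves an equation $QR+RQ=(M-GMG^{-1})Q$, with $Q$ and $G$ near the identity (Lemma 4). This removes the block estimates of $X^{-1}$ and $Z^{-1}$, the explicit formulas for the directions and their separate expansions.

We keep from [14] the nonsingularity argument, the view of a scaled step as a perturbed unscaled step, and the counting of exponents over two steps.

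Our statements differ from the original ones in two respects. For the AHO direction, the starting point need not be interior or well centered. For the scaled directions, [14] prints the order $1+\tau'$, where $\tau'>\tau$ and $1+\tau$ is the exponent in the barrier update. That order is false, apparently through a misprint. We prove that the order is exactly $1+\tau$ (see Remark 1), and we prove every other assertion of the three theorems as stated.

Sections 2 and 3 fix the notation and the algorithms, and Sect. 4 contains the lemmas common to all directions. Section 5 treats the unscaled method and Sect. 6 the scaled methods.

## 2 Optimality conditions and notation

We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix, and the resulting Euclidean norm of a tuple. The operator norm is $\|\cdot\|_2$. Put $\langle U,V\rangle=\operatorname{tr}(UV)$ on $\mathbf S^p$ and $\operatorname{sym}M=(M+M^T)/2$. Let $\mathcal A(x):\mathbf R^n\to\mathbf S^p$ be the derivative of $X$ at $x$, and let $\mathcal A^*(x)$ be its adjoint. We often abbreviate $X(x)$ to $X$.

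For $w=(x,y,Z)\in\mathbf R^n\times\mathbf R^m\times\mathbf S^p$, the Lagrangian is $L(w)=f(x)-y^Tg(x)-\langle X(x),Z\rangle$. For $\mu\ge0$, the residual and its symmetrization are

$$
r(w,\mu)=\begin{pmatrix}\nabla_xL(w)\\ g(x)\\ XZ-\mu I\end{pmatrix},\qquad
r_S(w,\mu)=\begin{pmatrix}\nabla_xL(w)\\ g(x)\\ \operatorname{sym}(XZ)-\mu I\end{pmatrix}.
$$

With $r_0(w)=r(w,0)$, we have

$$
\|r_S(w,\mu)\|\le\|r(w,\mu)\|,\qquad \|r(w,\mu)-r_0(w)\|=\sqrt p\,\mu. \tag{2}
$$

A point $w$ is a *KKT point* if $r_0(w)=0$, $X\succeq0$ and $Z\succeq0$. It is *interior* if $X\succ0$ and $Z\succ0$.

The notation $a=O(b)$ means $\|a\|\le Cb$, and $a=\Theta(b)$ means $C^{-1}b\le\|a\|\le Cb$. These constants, and the thresholds implied by "small" and "near", depend only on the problem, the KKT point under study and the fixed parameters $\tau,\tau',M_c,\xi_{\min},\xi_{\max}$ introduced below. They never depend on the iterate or its index.

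## 3 Algorithms for finding a KKT point

For $\Delta w=(\Delta x,\Delta y,\Delta Z)$, put $\Delta X=\mathcal A(x)\Delta x$. The Jacobian of $r_S(\cdot,\mu)$ does not depend on $\mu$ and is given by

$$
J(w)\Delta w=\begin{pmatrix}\nabla_x^2L(w)\Delta x-\nabla g(x)\Delta y-\mathcal A^*(x)\Delta Z\\ \nabla g(x)^T\Delta x\\ \operatorname{sym}(\Delta XZ+X\Delta Z)\end{pmatrix}.
$$

The third block of $J(w)\Delta w+r_S(w,\mu)$ is therefore $\operatorname{sym}R$, where

$$
R=\Delta XZ+X\Delta Z+XZ-\mu I.
$$

Given a nonsingular matrix $T$, the *Newton equations at $(w,\mu)$* require the first two blocks to vanish, together with $\operatorname{sym}(TRT^{-1})$:

$$
J(w)\Delta w+r_S(w,\mu)=(0,0,\operatorname{sym}R),\qquad \operatorname{sym}(TRT^{-1})=0. \tag{3}
$$

This amounts to a square linear system for $\Delta w$. It is the system (7)–(9) of [14], written there in terms of $TXT^T$ and $T^{-T}ZT^{-1}$. The three choices of $T$ are:

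- (i) $T=I$ (AHO);
- (ii) $T=X^{-1/2}$ (HRVW/KSH/M);
- (iii) $T=W^{-1/2}$, where $W=X^{1/2}(X^{1/2}ZX^{1/2})^{-1/2}X^{1/2}$ (NT).

Fix $0<\tau<1$ and $0<\xi_{\min}\le\xi_{\max}$. Both algorithms of [14] begin iteration $k$ by choosing

$$
\mu_k=\xi_k\|r_0(w_k)\|^{1+\tau},\qquad \xi_k\in[\xi_{\min},\xi_{\max}]. \tag{4}
$$

**Algorithm unscaledSDPIP.** Solve (3) at $(w_k,\mu_k)$ with $T=I$, and set $w_{k+1}=w_k+\Delta w_k$.

**Algorithm scaledSDPIP.** Solve (3) at $(w_k,\mu_k)$ and set $w_{k+1/2}=w_k+\Delta w_k$. Then solve (3) at $(w_{k+1/2},\mu_k)$ and set $w_{k+1}=w_{k+1/2}+\Delta w_{k+1/2}$. Each solve uses choice (ii) or (iii), evaluated at its own base point.

We omit the stopping test, since the results concern the infinite sequence of iterates.

## 4 Preliminaries for the local analysis

Fix a KKT point $w^*=(x^*,y^*,Z^*)$ and put $X^*=X(x^*)$. Since $X^*Z^*=0$, there is an orthonormal basis in which $X^*=\operatorname{diag}(\lambda_i)$ and $Z^*=\operatorname{diag}(\zeta_i)$, with $\lambda_i\zeta_i=0$. In the assumptions and in Lemma 1, matrix entries refer to this basis. Let $B=\{i:\lambda_i>0\}$ and $N=\{i:\lambda_i=0\}$.

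**Assumptions**

**(A1)** The functions $f,g,X$ are twice continuously differentiable near $x^*$. Their second derivatives at $x$ and at $x^*$ differ by $O(\|x-x^*\|)$.

**(A2)** (Second order sufficiency.) If $h\ne0$, $\nabla g(x^*)^Th=0$, and $U=\mathcal A(x^*)h$ vanishes on $N\times N$, then

$$
h^T\nabla_x^2L(w^*)h+2\sum_{i\in B,\,j\in N}\frac{\zeta_j}{\lambda_i}U_{ij}^2>0 .
$$

**(A3)** (Strict complementarity.) $X^*+Z^*\succ0$.

**(A4)** (Nondegeneracy.) If $V\in\mathbf S^p$ vanishes outside $N\times N$ and $\nabla g(x^*)v+\mathcal A^*(x^*)V=0$, then $v=0$ and $V=0$.

These are the assumptions of [14] written in coordinates; see also [12]. Indeed, (A4) makes the multiplier unique, the vectors $h$ in (A2) are the nonzero critical directions, and the second term in (A2) is the curvature term $2\operatorname{tr}(U(X^*)^\dagger UZ^*)$. We assume (A1)–(A4) from now on.

By (A1), $\|J(w)-J(w^*)\|_2=O(\|w-w^*\|)$. Integrating $J$ along a segment gives, for $w$ near $w^*$ and small $\Delta w$,

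$$
r_S(w+\Delta w,\mu)=r_S(w,\mu)+J(w)\Delta w+O\big((\|w-w^*\|+\|\Delta w\|)\|\Delta w\|\big). \tag{5}
$$

The first lemma rests on the nonsingularity of $J(w^*)$. Our proof of that fact is the proof of [14, Theorem 1], written entrywise. The linear case is in [1].

**Lemma 1** *For $w$ near $w^*$, every $\Delta w$ and every $\nu>0$,*

$$
\|J(w)\Delta w\|=\Theta(\|\Delta w\|), \tag{6}
$$

$$
\|r_0(w)\|=\Theta(\|w-w^*\|), \tag{7}
$$

$$
\|r(w,\nu)\|\le\nu/2\ \Longrightarrow\ \|w-w^*\|=\Theta(\nu). \tag{8}
$$

*Proof* Suppose that $J(w^*)\Delta w=0$. The third block reads

$$
(\zeta_i+\zeta_j)\Delta X_{ij}+(\lambda_i+\lambda_j)\Delta Z_{ij}=0 .
$$

By (A3), $\zeta_j>0$ for $j\in N$. Hence $\Delta X$ vanishes on $N\times N$, $\Delta Z$ vanishes on $B\times B$, and $\Delta Z_{ij}=-(\zeta_j/\lambda_i)\Delta X_{ij}$ on $B\times N$. Multiplying the first block by $\Delta x^T$ and using the second, we get

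$$
0=\Delta x^T\nabla_x^2L(w^*)\Delta x-\langle\Delta X,\Delta Z\rangle
=\Delta x^T\nabla_x^2L(w^*)\Delta x+2\sum_{i\in B,\,j\in N}\frac{\zeta_j}{\lambda_i}\Delta X_{ij}^2 .
$$

So $\Delta x=0$ by (A2). Then $\Delta Z$ vanishes outside $N\times N$, and (A4) applied to the first block gives $\Delta y=0$ and $\Delta Z=0$. Thus $J(w^*)$ is nonsingular, and (6) follows by continuity.

The upper bound in (7) holds because $r_0$ is continuously differentiable and vanishes at $w^*$. The lower bound follows from $\|r_0(w)\|\ge\|r_S(w,0)\|$ and from (5) and (6) with base point $w^*$. Finally, the hypothesis of (8) and (2) give $\big|\|r_0(w)\|-\sqrt p\,\nu\big|\le\nu/2$, so (8) follows from (7). □

The next lemma is our only tool for proving that an iterate is interior. By (A3), its first hypothesis holds at every point near $w^*$. The lemma is elementary and we claim no priority for it. Smoothing methods similarly obtain positive definiteness from a condition on $X+Z$; see [4].

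**Lemma 2** *If $X(x)+Z\succ0$ and $\|r_S(w,\mu)\|<\mu$, then $w$ is interior and $\|r(w,\mu)\|\le\sqrt2\,\|r_S(w,\mu)\|$.*

*Proof* The second hypothesis gives $\operatorname{sym}(XZ)\succ0$. Take an orthonormal basis in which $X=\operatorname{diag}(a_i)$. The diagonal entries of $\operatorname{sym}(XZ)$ and $X+Z$ are positive, so

$$
a_iZ_{ii}>0,\qquad a_i+Z_{ii}>0 .
$$

Hence every $a_i$ is positive and $X\succ0$. Exchanging the roles of $X$ and $Z$ gives $Z\succ0$.

In the same basis, $XZ-\mu I$ and $\operatorname{sym}(XZ)-\mu I$ have equal diagonals. A pair $i<j$ contributes $(a_i^2+a_j^2)Z_{ij}^2$ to the squared norm of the first matrix, and $\frac12(a_i+a_j)^2Z_{ij}^2$ to that of the second. The inequality follows from $a_i^2+a_j^2\le(a_i+a_j)^2$. □

The last preliminary is a standard estimate for inexact Newton steps; compare [2].

**Lemma 3** *Let $\mu>0$ and $\theta\ge0$, and let $\eta=\|w-w^*\|+\mu+\theta$ be small. If $\|J(w)\Delta w+r_S(w,\mu)\|\le\theta\|\Delta w\|$, then*

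$$
w+\Delta w-w^*=O(\|w-w^*\|+\mu),\qquad r_S(w+\Delta w,\mu)=O(\eta\,\|r_S(w,\mu)\|). \tag{9}
$$

*Proof* Put $\rho=\|r_S(w,\mu)\|$. By (2) and (7), $\rho=O(\|w-w^*\|+\mu)$. By (6), $\Delta w=O(\rho+\theta\|\Delta w\|)$, and so $\Delta w=O(\rho)$ because $\theta$ is small. This gives the first estimate. By (5), the new residual is $O((\theta+\|w-w^*\|+\rho)\rho)=O(\eta\rho)$. □

For both algorithms, (2), (4) and (7) show that if $d=\|w_k-w^*\|$ is small, then

$$
\mu_k=\Theta(d^{1+\tau}),\qquad r_S(w_k,\mu_k)=O(d). \tag{10}
$$

## 5 Superlinear convergence of the unscaled method

**Theorem 1** *Assume (A1)–(A4), and let $0<\tau<1$ and $M_c>0$. If $w_0\ne w^*$ is sufficiently near $w^*$, then Algorithm unscaledSDPIP is well defined, and for all $k\ge1$,*

$$
\|r(w_k,\mu_{k-1})\|\le M_c\mu_{k-1},\qquad X(x_k)\succ0,\qquad Z_k\succ0. \tag{11}
$$

*Moreover, $w_k\to w^*$ and $\|w_{k+1}-w^*\|=\Theta(\|w_k-w^*\|^{1+\tau})$ for all $k\ge0$.*

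*Proof* Suppose that $d=\|w_k-w^*\|$ is positive and small. For $T=I$, system (3) is $J(w_k)\Delta w=-r_S(w_k,\mu_k)$, which is uniquely solvable by (6). Lemma 3 with $\theta=0$ and (10) give

$$
w_{k+1}-w^*=O(d),\qquad r_S(w_{k+1},\mu_k)=O(d^2)=O(d^{1-\tau}\mu_k).
$$

Since $d$ is small, Lemma 2 shows that $w_{k+1}$ is interior and that $\|r(w_{k+1},\mu_k)\|\le\min\{M_c,\frac12\}\mu_k$. By (8) and (10), $\|w_{k+1}-w^*\|=\Theta(d^{1+\tau})$. This distance lies in $(0,d/2]$, so the theorem follows by induction. □

Theorem 1 contains Theorem 2 of [14], which assumes in addition that $M_c<1$ and that (11) holds at $k=0$ for a small $\mu_{-1}$. The interior starting point required there differs from $w^*$, because $X^*Z^*=0$.

## 6 Two-step superlinear convergence of the scaled methods

We show that $R$ in (3) is small compared with $\Delta w$ whenever $XZ$ is relatively close to a multiple of the identity. The idea of bounding a matrix by its asymmetry, when a scaled symmetric part of it vanishes, appears in Monteiro's complexity analysis [8]. There the estimate is made after scaling by $X^{1/2}$, and undoing that scaling can cost an unbounded factor near $w^*$. The following lemma bounds $R$ itself.

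**Lemma 4** *Let $X,Z\succ0$ and $\nu>0$ satisfy $\|\nu^{-1}XZ-I\|_2\le\delta\le\frac12$, and let $T$ be given by (ii) or (iii). If $U,V\in\mathbf S^p$ and $R=UZ+XV$ satisfies $\operatorname{sym}(TRT^{-1})=0$, then*

$$
\|R\|\le6\delta\|UZ\|.
$$

*Proof* Put $G=\nu^{-1}XZ$, $M=UZ$ and $P=T^TT$. We first check that, for some $c>0$,

$$
Q=cXP\quad\text{satisfies}\quad\|Q-I\|_2\le\tfrac12 . \tag{12}
$$

For (ii), $c=1$ gives $Q=I$. For (iii), take $c=\nu^{-1/2}$. The symmetric matrix $\hat G=X^{-1/2}GX^{1/2}$ has the same eigenvalues as $G$, and these lie within $\frac12$ of $1$. The binomial series therefore gives

$$
Q=X^{1/2}\hat G^{1/2}X^{-1/2}=I+\sum_{j\ge1}\binom{1/2}{j}(G-I)^j .
$$

Each coefficient in the sum has modulus at most $\frac12$, which proves (12).

The hypothesis on $R$ is equivalent to $PR+R^TP=0$. Multiplying on the left by $cX$ gives $QR+(XR^TX^{-1})Q=0$. Since $U$ and $V$ are symmetric,

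$$
XR^TX^{-1}=XZUX^{-1}+XV=GMG^{-1}+R-M .
$$

Consequently,

$$
QR+RQ=(M-GMG^{-1})Q. \tag{13}
$$

The left side equals $2R+(Q-I)R+R(Q-I)$, so its norm is at least $\|R\|$ by (12). The right side equals $\big(M(G-I)-(G-I)M\big)G^{-1}Q$. Its norm is at most $6\delta\|M\|$, because $\|G^{-1}\|_2\le2$ and $\|Q\|_2\le\frac32$. □

**Lemma 5** *Let $w$ be interior, let $\mu,\nu>0$, and let $T$ be given by (ii) or (iii). If*

$$
\eta=\|w-w^*\|+\mu+\|r(w,\nu)\|/\nu
$$

*is small, then (3) has a unique solution, and this solution satisfies (9).*

*Proof* Put $\delta=\|r(w,\nu)\|/\nu$. For a solution of (3), apply Lemma 4 with $U=\Delta X$ and $V=\Delta Z+Z-\mu X^{-1}$. Since $\mathcal A(x)$ and $Z$ are bounded near $w^*$,

$$
\|J(w)\Delta w+r_S(w,\mu)\|\le\|R\|\le6\delta\|\Delta XZ\|=O(\delta\|\Delta w\|).
$$

Lemma 3 with $\theta=O(\delta)$ now gives (9).

For a solution of the associated homogeneous system, the same argument with $V=\Delta Z$ gives $J(w)\Delta w=O(\delta\|\Delta w\|)$. As $\delta$ is small, (6) forces $\Delta w=0$. The system is square, so it is uniquely solvable. □

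**Theorem 2** *Assume (A1)–(A4). Let $M_c>0$, $\mu_{-1}>0$, $\tau$ and $\tau'$ satisfy*

$$
0<\tau<\tau'<1,\qquad \tau'>\frac{2\tau}{1-\tau},\qquad M_c\mu_{-1}^{\tau'}\le\frac12 .
$$

*Let $w_0$ be an interior point sufficiently near $w^*$ with $\|r(w_0,\mu_{-1})\|\le M_c\mu_{-1}^{1+\tau'}$. Then Algorithm scaledSDPIP, with the HRVW/KSH/M or the NT direction, is well defined. For all $k\ge0$, the points $w_k$ and $w_{k+1/2}$ are interior and*

$$
\|r(w_k,\mu_{k-1})\|\le M_c\mu_{k-1}^{1+\tau'}\le\tfrac12\mu_{k-1}. \tag{14}
$$

*Moreover, $w_k\to w^*$ and*

$$
\|w_k+\Delta w_k+\Delta w_{k+1/2}-w^*\|=\Theta(\|w_k-w^*\|^{1+\tau}). \tag{15}
$$

*Proof* Suppose that $w_k$ is interior and satisfies (14), and that $d=\|w_k-w^*\|$ is small. This holds for $k=0$. By (8) and (10), $\mu_{k-1}=\Theta(d)$ and $\mu_k=\Theta(d^{1+\tau})$.

*First step.* Apply Lemma 5 at $(w_k,\mu_k)$ with $\nu=\mu_{k-1}$. By (14), $\eta=O(d^{\tau'})$. Together with (10), this gives

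$$
w_{k+1/2}-w^*=O(d),\qquad r_S(w_{k+1/2},\mu_k)=O(d^{1+\tau'})=O(d^{\tau'-\tau}\mu_k).
$$

By Lemma 2, $w_{k+1/2}$ is interior and $\|r(w_{k+1/2},\mu_k)\|/\mu_k=O(d^{\tau'-\tau})$.

*Second step.* Apply Lemma 5 at $(w_{k+1/2},\mu_k)$ with $\nu=\mu_k$. Now $\eta=O(d^{\tau'-\tau})$, so

$$
w_{k+1}-w^*=O(d),\qquad r_S(w_{k+1},\mu_k)=O(d^{1+2\tau'-\tau})=O(d^{\gamma}\mu_k^{1+\tau'}),
$$

where $\gamma=\tau'(1-\tau)-2\tau>0$. Since $d$ is small, Lemma 2 shows that $w_{k+1}$ is interior and that (14) holds with $k+1$ in place of $k$.

Finally, (8) gives $\|w_{k+1}-w^*\|=\Theta(\mu_k)=\Theta(d^{1+\tau})$, which is (15). This distance is at most $d/2$, so the induction continues and $w_k\to w^*$. □

**Remark 1** Theorem 2 gives Theorems 3 and 4 of [14], except that those statements have $O(\|w_k-w^*\|^{1+\tau'})$ on the right of (15). The lower bound in (15) rules out that exponent. The argument indicated in [14], namely repeating the proof for the unscaled method, also yields $1+\tau$.

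For a concrete example, minimize $x\in\mathbf R$ subject to $X(x)=x\ge0$. Assumptions (A1)–(A4) hold at $(x^*,Z^*)=(0,1)$. Take $\xi_k=1$ and $(x_0,Z_0)=(\mu_{-1},1)$, so that $r(w_0,\mu_{-1})=0$. Then $Z_k=1$ and $x_{k+1}=x_k^{1+\tau}$ for all $k$, and hence $x_{k+1}/x_k^{1+\tau'}\to\infty$.

## 7 Concluding remarks

Under (A1)–(A4), the three local convergence theorems of [14], with the order in Remark 1 corrected, follow from one inexact Newton estimate and one test for interior points. These are applied once per iteration for the AHO direction and twice for the scaled directions.

The choice of scaling enters the proof of Theorem 2 only through (12). That theorem therefore holds for any rule for choosing $T$ that guarantees (12) whenever $X,Z\succ0$ and $\|\nu^{-1}XZ-I\|_2\le\frac12$. One example is the dual HRVW/KSH/M scaling $T=Z^{1/2}$, for which $c=1/\nu$ gives $Q=G$.
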